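\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bor}{\beta^{\mathsf{OR}}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\pmax}{\pi_{\max}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\allowdisplaybreaks

\title{In-context Learning for Mixture of Linear Regressions:\\ A Short Proof of Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Balasubramanian and Lai showed that a transformer with four heads per layer and
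$\mathcal{O}(T\log(n/d))$ layers can learn a $K$-component mixture of linear regressions in
context. It runs gradient EM with $T$ steps per M-step and, at high signal-to-noise ratio, has
prediction error $\widetilde{\mathcal{O}}(\sqrt{d/n})$. Their proof imports the population and
finite-sample EM theory of Kwon and Caramanis, together with two earlier transformer
constructions. We give a short proof whose only external tools are Bernstein's inequality and
nets of the sphere. An elementary inequality for softmax vectors reduces the effect of inexact
parameters on the E-step to one nonnegative average. A convex upper bound then controls this
average over the whole basin of attraction. In particular, the argument needs no sample
splitting, and the construction uses ReLU attention only.
\end{abstract}

\section{Introduction}

We study in-context learning for the mixture of regressions (MoR) model. A prompt contains $n$
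pairs $(x_i,y_i)$ with $y_i=x_i^\top\beta^*_{z_i}+v_i$, where the hidden label $z_i$ equals $k$
with probability $\pi_k^*$. It is followed by a query $x_{n+1}$. The best linear prediction of
the query's response is $x_{n+1}^\top\bor$, where $\bor=\sum_k\pi_k^*\beta_k^*$. The main theorem
of \citet[Theorem 3.1]{jin} says that a transformer can approximate this prediction by running the
gradient Expectation-Maximization (EM) algorithm on its prompt.

Most of the difficulty in that proof lies in lemmas quoted from \citet{kc}. These first analyze
the population EM operator, with one argument for errors above the noise level and another for
errors below it. They then split each sample according to several good and bad events and prove
concentration event by event. The gradient, the weighted covariance and the mixing weights each
need their own estimates. Moreover, those lemmas assume fresh samples in every round, whereas the
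transformer reuses its prompt.

Our proof starts from the identity
\begin{equation}\label{eq:flow}
w_j-w_j^*=\sum_{k\ne j}\big(w_k^*w_j-w_j^*w_k\big),
\end{equation}
valid for any two probability vectors. When $w$ and $w^*$ are the E-step weights at the current and
the true parameters, it expresses their difference through transfers between pairs of components.
The normalizing constants cancel in the ratio of the two products, which makes each transfer easy
to bound. Our \textbf{contributions} are as follows.
\begin{itemize}
\item We prove the existence theorem (Theorem~\ref{thm:main}) under its original sample size and
signal-to-noise conditions, for every $T\ge1$. The transformer runs gradient EM and predicts
from the last iterate.
\item We replace the imported EM theory by a pointwise inequality (Lemma~\ref{lem:pair}) and one
uniform estimate (Lemma~\ref{lem:unif}). The same estimate serves for large and small errors, and
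for the gradient, the covariance and the mixing weights. The resulting contraction
(Theorem~\ref{thm:em}) holds when all rounds use the same samples.
\item We replace the imported constructions by a four-head identity that multiplies entries
within a token (Lemma~\ref{lem:ops}). With it, both steps of EM become ordinary arithmetic.
\end{itemize}

\subsection{Related works}

\textbf{Transformers and optimization algorithms:} Attention was used to take least squares
gradient steps by \citet{vonoswald}. From \citet{bai} we take two devices for ReLU attention:
the identity $\sigma(t)-\sigma(-t)=t$, and large offsets that switch off unwanted tokens.
\citet{huben} simulate tokenwise layers by masked attention heads. The plan of alternating blocks
of layers for the E-step and the M-step is due to \citet{jin}. Their E-step uses softmax
operations from \citet{pathak}, which belong to a different architecture, as \citet{chen} point
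out. We compute it inside the ReLU architecture by classical means: repeated squaring, Newton's
iteration and Riemann sums.

\textbf{EM algorithm:} The local contraction approach is that of \citet{bwy}. The closest analysis
to ours is \citet{kc}. We keep their comparison with the E-step at the true parameters, and their
observation that two components are confused mainly when $x$ lies in a thin slab. They leave open
whether sample splitting can be removed without making the error depend on the largest distance
between components. Theorem~\ref{thm:em} does this for gradient EM. The symmetric two-component
case was treated by \citet{khc}. Resampling is still used in the agnostic analysis of
\citet{ghosh}.

\section{Preliminaries}

\textbf{Mixture of regression model:} Let $K\ge2$. The samples are independent copies of $(x,y)$,
where
\[
y=x^\top\beta_z^*+v,\qquad x\sim\mathcal N(0,I_d),\qquad v\sim\mathcal N(0,\vartheta^2),\qquad
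\mathbb P(z=k)=\pi_k^*,
\]
and $x,v,z$ are independent. Write $\pmin,\pmax$ for the extreme weights and $\rho=\pmax/\pmin$.
Since $\pmax\ge1/K$, we have $1/\pmin\le K\rho$. Put
$R_{\min}=\min_{k\ne l}\|\beta_k^*-\beta_l^*\|$. The signal-to-noise ratio (SNR) is
$\eta=R_{\min}/\vartheta$. Fix $b\ge\max_k\|\beta_k^*\|$ and let $B=b/\vartheta$, so that
$B\ge\eta/2$.

\textbf{Transformer architecture:} We use the architecture of \citet{jin}. There are $N=n+1$
tokens $h_i=[x_i;y_i';\mathbf 0;1;t_i]\in\R^D$, where $t_i=1\{i\le n\}$ and $y_i'=t_iy_i$.

\begin{defn}
Let $\sigma(t)=t_+=\max\{t,0\}$. An attention layer with $M$ heads is a map
\[
h_i\ \mapsto\ h_i+\frac1N\sum_{m=1}^M\sum_{l=1}^N
\sigma\big(\langle Q_mh_i,K_mh_l\rangle\big)V_mh_l,\qquad Q_m,K_m,V_m\in\R^{D\times D}.
\]
A transformer $\mathrm{TF}$ is a composition of such layers. Its prediction
$\operatorname{read}_y(\mathrm{TF}(H))$ on $H=[h_1,\dots,h_N]$ is coordinate $d+1$ of the last
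output token.
\end{defn}

\textbf{Notation:} The average over the $n$ labelled samples is $\En$. Norms are Euclidean or
operator norms, and $a\vee a'=\max\{a,a'\}$. We use a small absolute constant $c_0$ and a large
one $C_0$, chosen in that order. Other absolute constants are written $C$. For $\delta\in(0,1/9)$
set
\[
\ell_n=\log\frac{nK^2}{\delta},\qquad \ell_1=\log\frac{K^2}{\delta},\qquad
\varepsilon=\sqrt{\frac{d+\log(K/\delta)}{n\pmin}},\qquad r=\frac{c_0\eta}{K\rho}.
\]

\textbf{Gradient EM:} For $\theta=(\pi_j,\beta_j)_{j\le K}$ with all $\pi_j>0$, let $w(\theta)$ be
the probability vector with
$w_j(\theta)\propto\pi_j\exp\{-(y-x^\top\beta_j)^2/(2\vartheta^2)\}$. Write $w^*$ for its value at
the true parameters. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\E[w_k^*F(x,y)]=\pi_k^*\,\E[F(x,y)\mid z=k].
\end{equation}

\begin{defn}\label{def:em}
A round of gradient EM maps $\theta$ to $\theta^+$ as follows. The E-step computes, at every
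sample, numbers $\tilde w_j$ with $|\tilde w_j-w_j(\theta)|\le\tau:=B^{-3}\sqrt{d/n}$. The M-step
sets $\pi_j^+=\En\tilde w_j$ and obtains $\beta_j^+$ from $\beta_j$ by $T$ gradient steps
\[
\beta\ \leftarrow\ \beta+\alpha_j\,\En\big[\tilde w_j\,(y-x^\top\beta)\,x\big],\qquad
\text{where }\ \frac1{5T}\le\alpha_j\pi_j^*\le\frac23 .
\]
\end{defn}

Exact E-steps are included. A tolerance is needed because ReLU transformers compute piecewise
polynomials. We measure the error, and define the basin, by
\begin{gather*}
\Delta(\theta)=\max_j\Big\{\frac{\|\beta_j-\beta_j^*\|}{\vartheta}\vee
\Big|\frac{\pi_j}{\pi_j^*}-1\Big|\Big\},\\
\cB=\Big\{\theta:\ \|\beta_j-\beta_j^*\|\le r\vartheta\ \text{ and }\
|\pi_j-\pi_j^*|\le\pi_j^*/2\ \text{ for all }j\Big\}.
\end{gather*}
The $\pi_j$ need not sum to one. Given a starting point $\theta^{(0)}\in\cB$, the step sizes
$\alpha_j=1/(3\pi_j^{(0)})$ are admissible for every $T\ge1$. A common step size $\alpha\le2/3$ is
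admissible once $T\ge1/(5\alpha\pmin)$.

\section{Existence of transformer for MoR}\label{sec:main}

The following is Theorem 3.1 of \citet{jin}, with its implicit constants displayed.

\begin{thm}\label{thm:main}
Let $T\ge1$, and suppose that
\begin{gather}
\eta\ge C_0K\rho\log(K\rho),\label{eq:snr}\\
n\ge C_0\max\Big\{d\log^2\frac{dK^2}{\delta},\ \Big(\frac{K^2}{\delta}\Big)^{1/3},\
\frac{d}{\pmin}\log\frac{K^2}{\delta}\Big\}.\nonumber
\end{gather}
There is a transformer with at most four heads per layer and at most
\[
CK(T+\log B)\log(Bn/d)=\mathcal O\big(T\log(n/d)\big)
\]
layers for which the following holds with probability at least $1-9\delta$. It runs gradient EM
with $T$ steps per M-step, outputs $x_{n+1}^\top\sum_j\pi_j\beta_j$ at the last iterate, and
\begin{equation}\label{eq:main}
\big|\operatorname{read}_y(\mathrm{TF}(H))-x_{n+1}^\top\bor\big|\le Cb\,\mathcal E,\qquad
\mathcal E=\sqrt{\log\frac d\delta}\left(\sqrt{\frac{dK\rho^2\ell_n^2}{n}}
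+\sqrt{\frac{dK\ell_1}{n\pmin}}\right).
\end{equation}
Any $\theta^{(0)}\in\cB$ may serve as the starting point. The transformer depends on the mixture
only through $\theta^{(0)}$, $b$, $\vartheta$ and $\pmin$, and its hidden dimension is at most
$CKd$.
\end{thm}

The proof in \citet[Section A.7]{jin} takes $\vartheta=1$ and absorbs $\max_k\|\beta_k^*\|$ into
$\mathcal O(\cdot)$. This is the factor $b$ in \eqref{eq:main}, which carries the units of $y$. Our
constant in the depth depends only on $b/\vartheta$, because \eqref{eq:snr} forces $K\le B$. The
lemmas used in that proof require a start with $|\pi_j-\pi_j^*|\le\pmin/2$ and
$\|\beta_j-\beta_j^*\|\le cR_{\min}/(K\rho\log(K\rho))$ for a small constant $c$. The basin $\cB$
contains this region.

The statistical content of Theorem~\ref{thm:main} is a uniform contraction.

\begin{thm}\label{thm:em}
Assume \eqref{eq:snr} and
\begin{equation}\label{eq:n}
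n\pmin\ge C_0\,\ell_n(Kd+\ell_n).
\end{equation}
With probability at least $1-3\delta$, every round of gradient EM from every $\theta\in\cB$
satisfies
\[
\theta^+\in\cB\qquad\text{and}\qquad\Delta(\theta^+)\le0.9\,\Delta(\theta)+C\varepsilon .
\]
\end{thm}

Condition \eqref{eq:n} is not an extra hypothesis in Theorem~\ref{thm:main}. We will see that when
it fails, the starting point already satisfies \eqref{eq:main}, so no rounds are needed. Both
theorems are proved in Appendix~\ref{app:proof}.

\begin{rmk}
If only the inequality \eqref{eq:main} is wanted, and not the EM iterates, one layer suffices.
Indeed $\bor=\E[yx]$, and two heads output $x_{n+1}^\top\En[yx]$ by Lemma~\ref{lem:ops}(b). This
is the one-step predictor of \citet{vonoswald}; compare \citet[Section 4.2]{jin}.
Lemma~\ref{lem:bern}, with $w=p=1$ and $\zeta=(x,y/(b+\vartheta))$, gives
$\|\En[yx]-\bor\|\le C(b+\vartheta)\sqrt{(d+\log(1/\delta))/n}$ with probability $1-\delta$. No
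starting point or separation is involved. We do not use this remark below.
\end{rmk}

\section{Conclusions}

The existence theorem for $K$-component mixtures follows from a pairwise softmax inequality, a
convexity argument and a way to multiply within tokens. The proof also shows that the iterates
estimate every regression vector to within $C\vartheta\varepsilon$. We have not revisited the
low-SNR, pretraining or gradient flow results of \citet{jin}. Our construction uses large weights,
which the existence theorem permits. It would be interesting to reach the same depth with small
weights.

\appendix
\section{Proof of Theorems in Section~\ref{sec:main}}\label{app:proof}

We first build the transformer and then analyze the algorithm it runs. Throughout, $n\ge d$ and
\eqref{eq:snr} holds. Thus $r\ge c_0C_0\log(K\rho)$, and for $C_0$ large,
\begin{equation}\label{eq:large}
B\pmin\ge100,\qquad 2\vee\sqrt{2\log(3\rho)}\le r\le B .
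\end{equation}

\subsection{Construction of the transformer}

Let $\Omega$ be the set of prompts whose data entries are at most $1/\gamma$ in absolute value,
with $|y_i|\ge\gamma$ for $i\le n$, and with first coordinates satisfying
$|x_{i1}-x_{l1}|\ge\gamma$ for all distinct $i,l\le N$. It is compact. Choose $\gamma>0$, depending
on $n,d,\delta,b,\vartheta$, so that $\mathbb P(\Omega)\ge1-\delta$. Our layers never change $x_i$
or the constant coordinate.

Every bilinear form $\phi(h_i,h_l)$ can be written as $\langle Qh_i,Kh_l\rangle$. Because of the
constant coordinate, such forms include the affine functions of either token.

\begin{lemma}\label{lem:ops}
Let $a,e\in\R^D$, let $\phi$ be bilinear and let $V$ be a matrix. On $\Omega$, after any such
layers, each of the following updates takes one layer with at most four heads:
\begin{itemize}
\item[(a)] $h_i\leftarrow h_i+\sigma(a^\top h_i)\,e$;
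\item[(b)] $h_i\leftarrow h_i+\frac1N\sum_l\phi(h_i,h_l)\,Vh_l$;
\item[(c)] $h_i\leftarrow h_i+\phi(h_i,h_i)\,Vh_i$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), use one head with constant key and value. For (b), use two heads and
$t=\sigma(t)-\sigma(-t)$. For (c), the current tokens are continuous functions of the prompt, so
there is $A$ such that $s=\phi(h_i,h_l)$ satisfies $|s|\le A$ on $\Omega$ for all $i,l$. Put
$g=2A(x_{i1}-x_{l1})/\gamma$. Then
\[
\sigma(g+A+s)+\sigma(g-A-s)-\sigma(g+A)-\sigma(g-A)=s\,1\{i=l\}.
\]
Indeed, if $i=l$ then $g=0$ and the left side is $(A+s)-A$. Otherwise $|g|\ge2A$, so the four
arguments are all nonnegative or all nonpositive, and the terms cancel. Use these four scores with
value matrices $\pm NV$.
\end{proof}

By (c), a token can apply any affine map to its working coordinates, and can add to one of them any
quadratic polynomial in its entries. In particular, scratch space can be cleared and reused. The
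E-step needs two further scalar functions.

\begin{lemma}\label{lem:scalar}
Let $\xi=\tau/B^2$. On $\Omega$, after $C\log(Bn/d)$ layers of preparation, all tokens can evaluate
fixed $\xi$-accurate approximations of $e^{-u}$ on $[0,\infty)$ and of $1/Z$ on $[1/B,2]$. Each
evaluation takes at most $C\log B$ layers.
\end{lemma}

\begin{proof}
Let $M=2^m$. With $m$ squarings we obtain $\sigma(1-u/M)^M$, which is within $1/M$ of $e^{-u}$.
This is clear for $u>M$, and for $u\le M$ it follows from
$1\ge e^u(1-u/M)^M\ge(1-u^2/M^2)^M\ge1-u^2/M$. Next, $m$ Newton steps $q\leftarrow q(2-Zq)$ from
$q=1/2$ give $1-Zq=(1-Z/2)^M$, so $|q-1/Z|\le Be^{-M/(2B)}\le2B^2/M$. Hence $C\log(1/\xi)$ layers
give accuracy $\xi^2$ for both functions. This proves the lemma if $n\le B^{30}$.

If $n>B^{30}$, then $1/N\le\xi^{3/2}$, and the tokens can serve as quadrature nodes. With
$g_{il}=(x_{i1}-x_{l1})/\gamma$, two heads compute the normalized ranks
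$\kappa_i=\frac1N\sum_l[\sigma(g_{il}+1)-\sigma(g_{il})]$. These are $1/N,2/N,\dots,1$ in some
order. Let $a=2\log(1/\xi)$. As preparation, token $l$ stores $e^{-a\kappa_l}$ to accuracy $\xi^2$
by the method above. One head now computes either of the Riemann sums
\begin{align*}
\frac aN\sum_l\sigma(a\kappa_l-u)\,e^{-a\kappa_l}&\approx\int_0^\infty\sigma(s-u)e^{-s}\,ds=e^{-u},\\
\frac{2B^2}N\sum_l\sigma(1/B-\kappa_lZ)&\approx2B^2\int_0^1\sigma(1/B-sZ)\,ds=1/Z .
\end{align*}
The first integrand has total variation at most $2$. So discretization, truncation at $s=a$ and
the stored values cause an error of at most $2a/N+(1+a)\xi^2+a^2\xi^2$. The second integrand is
monotone, and the error is at most $2B/N$. Both errors are below $\xi$, since $\xi\le B^{-5}$.
\end{proof}

\textbf{Initialization.} Write $\theta^{(0)}$ into every token by (a), and take
$\alpha_j=1/(3\pi_j^{(0)})$. All tokens will hold the same current $\theta$. The flag $t_i$ need not
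be supplied with the input, since it equals $\min\{1,|y_i'|/\gamma\}$ on $\Omega$.

\textbf{E-step.} Each token computes the $K$ numbers $(y_i'-x_i^\top\beta_j)^2/(2\vartheta^2)$ by
(c). It subtracts their minimum, found by (a) from $\min\{u,u'\}=u-\sigma(u-u')$, to obtain
$u_j\ge0$. By Lemma~\ref{lem:scalar} it then computes $\omega_j\approx\pi_je^{-u_j}$, the sum
$Z=\sum_j\omega_j$, and $\tilde w_j\approx\omega_j/Z$. Suppose $\theta\in\cB$. The exact sum lies in
$[\pmin/2,3/2]$, and the errors in $\omega_j$ and $Z$ are at most $3\xi/2$. Hence $Z\in[1/B,2]$ and
\[
|\tilde w_j-w_j(\theta)|\le|\omega_j|\,\xi+3\xi/Z\le(2+3B)\xi\le\tau .
\]
Finally, each token multiplies its $\tilde w_j$ by $t_i$. This removes the query from the averages
below.

\textbf{M-step.} Update (b) gives $\pi_j^+$, with the factor $N/n$ placed in $V$. For a gradient
step on component $j$, each token $l$ forms the scalar $\tilde w_j(y_l'-x_l^\top\beta_j)$ by (c).
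Then (b), with this scalar as score and $(N/n)\alpha_jx_l$ as value, updates $\beta_j$ in all
tokens.

\textbf{Output.} After $S$ rounds, use (c) to form $\hat\beta=\sum_j\pi_j\beta_j$ and to add
$x_i^\top\hat\beta$ to coordinate $d+1$. The hidden dimension is at most $CKd$, and the depth is at
most
\begin{equation}\label{eq:depth}
C\log(Bn/d)+CK(T+\log B)(S+1).
\end{equation}
On $\Omega$ the prediction is $x_{n+1}^\top\hat\beta$, where $\hat\beta$ is a fixed function of the
$n$ labelled samples alone. Each round that starts in $\cB$ satisfies Definition~\ref{def:em}.

\subsection{Results on the E-step weights}

In this subsection and the next we rescale so that $\vartheta=1$, and we write
$a_j=y-x^\top\beta_j^*$. The first lemma is deterministic and bounds the transfers in
\eqref{eq:flow}.

\begin{lemma}\label{lem:pair}
Let $s,s'\in[1,\infty)^K$, and let $w^*,w$ be the probability vectors with
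$w_k^*\propto e^{-s_k^2/2}$ and $w_k\propto e^{-s_k'^2/2}$. For $k\ne l$ put
\[
f_{kl}=(w_k^*w_l-w_l^*w_k)_+,\qquad c_{kl}=w_k^*w_l\big(s_k^2+\log(1/w_l)\big).
\]
\begin{itemize}
\item[(i)] We have $f_{kl}\le c_{kl}\le w_k^*s_k^2$ and
$\sum_{k\ne l}c_{kl}\le\min_ks_k^2+3\log K$, the sum being over all ordered pairs.
\item[(ii)] If $|s_k-s_k'|\vee|s_l-s_l'|\le t$, then $(s_k+s_l)f_{kl}\le75\,t\,c_{kl}$.
\item[(iii)] If also $s_l\ge2s_k+2t+u$ with $u\ge0$, then $c_{kl}\le3e^{-u^2/4}$.
\end{itemize}
\end{lemma}

\begin{proof}
The first claim of (i) uses $s_k\ge1$ and $w_l(1+\log(1/w_l))\le1$. For the second, the inequality
$w_k^*\le w_k^*/w_j^*$ gives $s_k^2\le s_j^2+2\log(1/w_k^*)$ for every $j$. Now sum, and use that
both entropies are at most $\log K$.

Put $q=\sqrt{2\log(1/w_l)}$. In the same way $s_l'^2\le s_k'^2+q^2$, and hence
\begin{equation}\label{eq:q}
s_l\le s_k+q+2t .
\end{equation}
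In case (iii) this gives $q\ge s_k+u$, so $c_{kl}\le\frac32q^2e^{-q^2/2}\le3e^{-u^2/4}$.

For (ii), let $A=s_k+q\ge1$. By \eqref{eq:q}, $s_k+s_l+t\le2A+3t$. Also
\[
\log\frac{w_k^*w_l}{w_l^*w_k}=\frac{s_l^2-s_l'^2}{2}+\frac{s_k'^2-s_k^2}{2}\le t(s_k+s_l+t).
\]
Since $1-e^{-u}\le\min\{1,u\}$, we obtain
\[
(s_k+s_l)f_{kl}\le w_k^*w_l\,(2A+3t)\min\{1,\,t(2A+3t)\}\le25\,tA^2\,w_k^*w_l .
\]
The last step uses the second entry of the minimum if $t\le1$, and the first otherwise. Finally,
$A^2\le3(s_k^2+\log(1/w_l))$ by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:unif}
Assume \eqref{eq:n}. With probability at least $1-2\delta$, for all $\theta\in\cB$, all $j$ and all
unit vectors $u_0$,
\begin{align*}
\En\big[|w_j(\theta)-w_j^*|\,(1\vee|x^\top u_0|)^2\big]&\le\pmin/8,\\
\En\big[|w_j(\theta)-w_j^*|\,(1\vee|a_j|)\,(1\vee|x^\top u_0|)\big]&\le\pmin\,\Delta(\theta)/8 .
\end{align*}
\end{lemma}

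\begin{proof}
\emph{Step 1: reduction to one average.} Let $\Delta=\Delta(\theta)\le r$, and write
$\beta_k-\beta_k^*=\Delta u_k$ with $\|u_k\|\le1$. The vectors $w^*$ and $w(\theta)$ have the form
in Lemma~\ref{lem:pair}, with
\[
s_k=\sqrt{a_k^2+2\log(3\pmax/\pi_k^*)},\qquad
s_k'=\sqrt{(y-x^\top\beta_k)^2+2\log(3\pmax/\pi_k)} .
\]
Both logarithmic terms are at least $2\log2>1$. So the triangle inequality in $\R^2$ gives
\[
|s_k-s_k'|\le|x^\top(\beta_k-\beta_k^*)|+|\log(\pi_k/\pi_k^*)|\le\Delta\,(|x^\top u_k|+2).
\]
For the pair $(k,l)$ we may therefore take $t=3\Delta m_{kl}$, where
\[
m_{kl}=\max\{1,|x^\top u_0|,|x^\top u_k|,|x^\top u_l|\}.
\]
Let $\cP_j$ be the set of the $2(K-1)$ ordered pairs of distinct indices that contain $j$. By
\eqref{eq:flow}, $|w_j(\theta)-w_j^*|\le\sum_{\cP_j}f_{kl}$. Since $1\vee|a_j|\le s_j$, parts (i)
and (ii) bound the two averages in the statement by $\Gamma_j$ and $225\,\Delta\Gamma_j$, where
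\[
\Gamma_j=\En\sum_{\cP_j}c_{kl}m_{kl}^2 .
\]
It suffices to prove $\Gamma_j\le\pmin/1800$.

\emph{Step 2: removing $\theta$ by convexity.} For $U=(u_0,\dots,u_K)$ define
\[
g_{kl}(U)=\Big(2m_{kl}^2-\frac{(s_l-2s_k)_+^2}{(7r)^2}\Big)_+ .
\]
This is a convex function of $U$, and it involves $\theta$ only through $U$. If
$s_l-2s_k\le7rm_{kl}$, then $m_{kl}^2\le g_{kl}$. Otherwise (iii) applies with $u=rm_{kl}$, and
$c_{kl}m_{kl}^2\le3m_{kl}^2e^{-r^2m_{kl}^2/4}\le3e^{-r^2/4}$ because $r\ge2$. Thus
\begin{equation}\label{eq:env}
\Gamma_j\le6Ke^{-r^2/4}+\En\sum_{\cP_j}c_{kl}\,g_{kl}(U).
\end{equation}
Let $\cU$ be a $\frac12$-net of the unit sphere, dilated by $2$, with $|\cU|\le5^d$. Every unit
vector has inner product at least $1$ with a point of $\cU$, so the convex hull of $\cU$ contains
the unit ball. Freeze the coefficients $c_{kl}\ge0$ at every sample. By convexity,
\eqref{eq:env} remains true with $U$ replaced by some point of $\cU^{K+1}$.

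With probability at least $1-\delta$ we have $\max_iv_i^2\le2\log(2n/\delta)$. Since
$s_z^2\le v^2+2\log(3\rho)$ and $\rho\le n$, part (i) then gives
$\sum c_{kl}\le\Lambda:=6\ell_n$ at every sample and for every $\theta$. Apply Jensen's inequality
with weights $c_{kl}/\Lambda$, placing the remaining weight on $0$. Using
$c_{kl}\le w_k^*s_k^2$, we get
\[
\sum_{\cP_j}c_{kl}\,g_{kl}(U)\le32\Lambda\log\Big(1+\frac{Y_{j,U}}{\Lambda}\Big),\qquad
Y_{j,U}=\sum_{\cP_j}w_k^*s_k^2\big(e^{g_{kl}(U)/32}-1\big).
\]
The functions $Y_{j,U}$ of $(x,y)$, for $j\le K$ and $U\in\cU^{K+1}$, form a fixed family of at
most $K5^{(K+1)d}$ members. For each of them, the product of $1+Y_{j,U}/\Lambda$ over the $n$
samples has mean at most $\exp(n\,\E Y_{j,U}/\Lambda)$. Markov's inequality and a union bound
therefore give, outside a further event of probability $\delta$ and for all $\theta,j,u_0$,
\begin{equation}\label{eq:Gamma}
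\Gamma_j\le6Ke^{-r^2/4}+32\max_{U\in\cU^{K+1}}\E Y_{j,U}+\frac{C\ell_n(Kd+\ell_n)}{n}.
\end{equation}

\emph{Step 3: a Gaussian integral.} Fix $U\in\cU^{K+1}$ and $(k,l)$. By \eqref{eq:bayes}, the
corresponding term of $\E Y_{j,U}$ is $\E[\pi_k^*s_k^2(e^{g_{kl}/32}-1)\mid z=k]$. Given $z=k$ we
have $a_k=v$. Hence $\pi_k^*s_k^2\le3\pmax(1+v^2)$, and $s_k\le|v|+r$ by \eqref{eq:large}.

Choose an orthonormal basis of the span of $\beta_k^*-\beta_l^*,u_0,u_k,u_l$, starting with the
direction of $\beta_k^*-\beta_l^*$. Let $G\sim\mathcal N(0,I_5)$ list the coordinates of $x$ in this
basis, followed by $v$ and, if necessary, independent standard normals. Then
$m_{kl}\le1\vee2\|G\|$, so $e^{g_{kl}/32}\le2e^{\|G\|^2/4}$. If $g_{kl}>0$, then
\[
\eta|G_1|-|v|\le s_l\le2s_k+10rm_{kl},\qquad\text{and so}\qquad\eta|G_1|\le23r(1+\|G\|).
\]
The variable $G_1/\|G\|$ is independent of $\|G\|$ and has density $\frac34(1-t^2)\le1$. Given
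$\|G\|$, the last event thus has probability at most $46(r/\eta)(1+1/\|G\|)$. The term is therefore
at most
\[
C\pmax\frac r\eta\ \E\Big[(1+\|G\|^2)\Big(1+\frac1{\|G\|}\Big)e^{\|G\|^2/4}\Big]
\le C\pmax\frac r\eta=\frac{Cc_0\pmin}{K}.
\]
Insert this into \eqref{eq:Gamma}, and use \eqref{eq:n} and $K/\pmin\le(K\rho)^2$. We obtain
\[
\Gamma_j/\pmin\le6(K\rho)^2e^{-r^2/4}+Cc_0+C/C_0,
\]
with $C$ independent of $c_0$ and $C_0$. Recall that $r\ge c_0C_0\log(K\rho)$. Taking $c_0$ small
and then $C_0$ large makes the right side at most $1/1800$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:em}}

Let $\zeta_j=(1,x,a_j)\in\R^{d+2}$. The M-step is determined by three blocks of the matrix
$\En[\tilde w_j\zeta_j\zeta_j^\top]$, namely
\[
\pi_j^+=\En\tilde w_j,\qquad\Sigma_j=\En[\tilde w_jxx^\top],\qquad\mu_j=\En[\tilde w_ja_jx].
\]
Given $z=j$ we have $\zeta_j=(1,x,v)$. So \eqref{eq:bayes} gives
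$\E[w_j^*\zeta_j\zeta_j^\top]=\pi_j^*I$, and $\E[w_j^*(u^\top\zeta_j)^{2q}]\le\pi_j^*4^qq!$ for unit
$u$. By \eqref{eq:n}, $\varepsilon^2\le1/C_0$. Lemma~\ref{lem:bern} therefore shows that, with
probability at least $1-\delta$,
\begin{equation}\label{eq:truth}
\big\|\En[w_j^*\zeta_j\zeta_j^\top]-\pi_j^*I\big\|\le C\pi_j^*\varepsilon\le\pi_j^*
\qquad\text{for all }j.
\end{equation}
We work on this event and on that of Lemma~\ref{lem:unif}.

First we account for the tolerance $\tau$. Since $a_j=a_k+x^\top(\beta_k^*-\beta_j^*)$, the vector
$\zeta_j$ is the image of $\zeta_k$ under a fixed matrix of norm at most $3B$. As $\sum_kw_k^*=1$,
\eqref{eq:truth} gives $\|\En[\zeta_j\zeta_j^\top]\|\le18B^2$. Replacing $w_j(\theta)$ by
$\tilde w_j$ thus changes the weighted matrix by at most $18B^2\tau\le\pmin\varepsilon$.

Lemma~\ref{lem:unif} bounds the effect on each of the three blocks of replacing $w_j^*$ by
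$w_j(\theta)$. With $\Delta=\Delta(\theta)$ and an absolute constant $C_1$, we conclude that
\[
\Big|\frac{\pi_j^+}{\pi_j^*}-1\Big|\le\frac{\min\{1,\Delta\}}8+C_1\varepsilon,\qquad
\Big\|\frac{\Sigma_j}{\pi_j^*}-I\Big\|\le\frac18+C_1\varepsilon,\qquad
\frac{\|\mu_j\|}{\pi_j^*}\le\frac\Delta8+C_1\varepsilon .
\]
For $C_0$ large, $C_1\varepsilon\le1/8$. The first inequality then proves both claims for the
mixing weights, and the second puts the spectrum of $\Sigma_j$ in
$[\frac34\pi_j^*,\frac54\pi_j^*]$.

A gradient step sends $e=\beta-\beta_j^*$ to $e'=(I-\alpha_j\Sigma_j)e+\alpha_j\mu_j$. With
$\lambda=\frac34\alpha_j\pi_j^*\le\frac12$, this gives
\[
\|e'\|\le(1-\lambda)\|e\|+\lambda\,(\Delta/6+2C_1\varepsilon).
\]
After $T$ steps, with $\kappa=(1-\lambda)^T\le e^{-3/20}$,
\[
\|\beta_j^+-\beta_j^*\|\le\kappa\Delta+(1-\kappa)(\Delta/6+2C_1\varepsilon).
\]
The right side is at most $r$, being a convex combination of numbers at most $r$. It is also at
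most $0.9\Delta+2C_1\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $X=\mathcal E/\sqrt{\log(1/\delta)}$. We choose the number $S$ of rounds so that, with
probability at least $1-3\delta$,
\begin{equation}\label{eq:goal}
\|\hat\beta-\bor\|\le CbX .
\end{equation}
For any last iterate $\theta\in\cB$ we have
\begin{equation}\label{eq:plug}
\|\hat\beta-\bor\|\le\tfrac32\max_j\|\beta_j-\beta_j^*\|+b\max_j|\pi_j/\pi_j^*-1| .
\end{equation}

Suppose that \eqref{eq:n} holds, and take $S=\lceil10\log(Bn/d)\rceil$. By Theorem~\ref{thm:em} and
induction, all iterates lie in $\cB$ and all E-steps are accurate to $\tau$. Moreover,
\[
\Delta(\theta^{(S)})\le0.9^Sr+C\varepsilon\le d/n+C\varepsilon\le C\varepsilon .
\]
Since $\vartheta\le b$ and $\varepsilon\le X$, \eqref{eq:plug} gives \eqref{eq:goal}.

Suppose that \eqref{eq:n} fails, and take $S=0$. Then \eqref{eq:plug} is at most $2b$, so we need
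only show that $X$ is bounded below by an absolute constant. Let $\nu=n\pmin/(Kd)$. The definition
of $\mathcal E$ gives
\[
X^2\ge dK\rho^2\ell_n^2/n\qquad\text{and}\qquad\nu X^2\ge\ell_1\vee\log(d/\delta)\ge1 .
\]
Recall that $1/\pmin\le K\rho$. The first inequality yields $\ell_n^2/(n\pmin)\le X^2$, and also
$\ell_n/\nu\le X^2$ if $\rho\ge K$. If $\rho<K$, then $n\le\nu K^3d$, so
\[
\ell_n\le\log\nu+\log(K^5d/\delta)\le\sqrt\nu+4\nu X^2\le\nu(X+4X^2).
\]
In both cases $1/C_0<\ell_n(Kd+\ell_n)/(n\pmin)\le X+5X^2$, as required.

Finally, $x_{n+1}$ is independent of $\hat\beta$. Hence, with probability at least $1-\delta$,
\[
|x_{n+1}^\top(\hat\beta-\bor)|\le\sqrt{2\log(2/\delta)}\ \|\hat\beta-\bor\| .
\]
Together with \eqref{eq:goal} and the event $\Omega$, this proves \eqref{eq:main} with probability
at least $1-5\delta$. The bound on the number of layers follows from \eqref{eq:depth}. \qed

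\section{Auxiliary Results}

We use two textbook facts. The first is Bernstein's inequality \citep[Theorem 2.10]{blm}. If
$\E|W|^q\le\frac12q!\,Va^{q-2}$ for all integers $q\ge2$, then
$|\En W-\E W|\le\sqrt{2Vt/n}+at/n$ with probability at least $1-2e^{-t}$. The second concerns nets
\citep[Sections 4.2 and 4.4]{vershynin}. The unit sphere of $\R^m$ has an $s$-net with at most
$(1+2/s)^m$ points, and a symmetric matrix $A$ satisfies $\|A\|\le2\max_u|u^\top Au|$, where $u$
ranges over any $\frac14$-net.

\begin{lemma}\label{lem:bern}
Let $(w,\zeta)$ be a random element of $[0,1]\times\R^m$ such that
$\E[w(u^\top\zeta)^{2q}]\le p\,4^qq!$ for all unit vectors $u$ and integers $q\ge2$. With
probability at least $1-\delta$,
\[
\big\|\En[w\zeta\zeta^\top]-\E[w\zeta\zeta^\top]\big\|\le Cp\,(s+s^2),\qquad
s=\sqrt{\frac{m+\log(1/\delta)}{np}} .
\]
\end{lemma}

\begin{proof}
For each $u$ in a $\frac14$-net of size at most $9^m$, apply Bernstein's inequality to
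$W=w(u^\top\zeta)^2$ with $V=32p$, $a=4$ and $t=\log(2\cdot9^m/\delta)$. Then take a union bound.
\end{proof}

\end{document}
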